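# A short proof of the Lagrange multiplier rule for Benson proper efficiency in real linear spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liang and Wan obtained a Lagrange multiplier rule for Benson proper efficiency of set-valued optimization in real linear spaces. It concerns relatively solid generalized cone-subconvexlike maps, a vectorially closed ordering cone with solid dual, and constraints satisfying a Slater condition and an interiority condition. We prove this rule with one cone separation in the product of the objective and constraint spaces. Only the Hahn–Banach theorem and elementary finite-dimensional convexity are quoted, and one of the two original convexity hypotheses is removed. The accompanying scalarization and saddle point theorems also receive short proofs, under their original hypotheses. An example shows that the accompanying strong duality theorem needs a correction, which we supply.

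**Keywords:** set-valued maps, Benson proper efficiency, Lagrange multipliers, relative algebraic interior, vector closure

**MSC:** 90C26, 90C29, 90C46

## 1 Introduction

Proper efficiency in the sense of Benson [1] is closely tied to scalarization by strictly positive functionals, and through it to Lagrange multipliers. For set-valued maps in topological linear spaces, this connection was developed by Li [2] and Sach [3], among others.

Adán and Novo [4, 5] used the relative algebraic interior and the vector closure to study efficiency without a topology. Hernández et al. [6] treated set-valued maps in that setting, and Zhou et al. [7] proved a theorem of the alternative for generalized cone-subconvexlike maps. Liang and Wan [8] then characterized Benson proper efficiency for relatively solid maps of this class. We take their multiplier rule [8, Theorem 5.1] as the main theorem, since their existence results for saddle points and dual solutions rest on it.

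The proof in [8] has two stages. First the objective is scalarized, by means of the cone separation theorem of [5] and the calculus of interiors and closures of [4]. Then generalized convexity and relative solidness are transferred to the scalarized problem, the theorem of the alternative of [7] is applied, and the multiplier of the objective is shown to be nonzero. Novo and Zălinescu [9] and Khazayel et al. [10] later gave further cone separation theorems, working with the finest locally convex topology; see the account in [11]. Such theorems bear on the first stage. We know of no earlier proof of [8, Theorem 5.1] that avoids the second.

In this paper the two stages are replaced by one. The constraint hypotheses force a certain cone in the constraint space to be a linear subspace. We can therefore cancel the constraint component of any direction, and separate the image of the problem directly from $-C\times\{0\}$, where $C$ is the ordering cone. This gives both multipliers at once. The separation is elementary, because a cone with solid algebraic dual is finite-dimensional, and we prove it in full. Separation that is strict on the objective part of a product cone is a known idea of image space analysis; see Giannessi [12] and Pellegrini [13]. Our contribution is the short reduction of the theorem of [8] to such a separation.

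Section 2 fixes the notation and Section 3 proves the separation result. Sections 4–7 deal with scalarization, multipliers, saddle points and duality. The proof of the main result, Theorem 5.1, uses only Sections 2 and 3.

## 2 Preliminaries

Let $X,Y,Z$ be real linear spaces, and let $C\subset Y$ and $D\subset Z$ be nontrivial pointed convex cones. A star denotes the algebraic dual. We write $C^+$ for the set of $\varphi\in Y^*$ that are nonnegative on $C$, and $C^{+i}$ for the set of those that are positive on $C\setminus\{0\}$. The cone $D^+$ is defined likewise.

Let $\emptyset\ne A\subset X$. The maps $F:A\rightrightarrows Y$ and $G:A\rightrightarrows Z$ have nonempty values, as is implicit in [8], and $F(A)=\bigcup_{x\in A}F(x)$.

**Definition 2.1.** [4, 8] For a nonempty subset $K$ of a linear space $V$, put
$$\begin{aligned}
\operatorname{cone}K&=\{\lambda k\mid \lambda\ge0,\ k\in K\},\\
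\operatorname{icr}K&=\{k\in K\mid \forall v\in\operatorname{aff}K-k,\ k+tv\in K\text{ for all small }t>0\},\\
\operatorname{vcl}K&=\{k\in V\mid \exists v\in V,\ \exists t_n\to0^+,\ k+t_nv\in K\text{ for all }n\}.
\end{aligned}$$
The set $K$ is *relatively solid* if $\operatorname{icr}K\neq\emptyset$, and *solid* if in addition $\operatorname{aff}K=V$. It is *v-closed* if $\operatorname{vcl}K=K$.

**Definition 2.2.** [6, 8] For $B\subset Y$, the set $\operatorname{PMin}(B,C)$ of *Benson proper minimal points* consists of the $y\in B$ with
$$\operatorname{vcl}\operatorname{cone}(B-y+C)\cap(-C)=\{0\}.$$
We put $\operatorname{PMax}(B,C)=\operatorname{PMin}(B,-C)$.

**Definition 2.3.** [8] The map $F$ is *relatively solid generalized $C$-subconvexlike* on $A$ if $\operatorname{icr}C\ne\emptyset$ and $\operatorname{cone}F(A)+\operatorname{icr}C$ is convex and relatively solid.

By a *wedge* we mean a nonempty set closed under addition and under multiplication by positive scalars. It need not contain $0$. We record three consequences of the definitions.

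**(P1)** *If $K$ is a wedge, $u\in\operatorname{icr}K$ and $k\in K$, then $su-k\in K$ for some $s>0$.*

Indeed, $u+t(u-k)\in K$ for some $t>0$, and we divide by $t$. In particular $0\notin\operatorname{icr}D$, since $D$ is nontrivial and pointed.

**(P2)** *Let $K$ be a relatively solid convex cone, let $B\neq\emptyset$, and suppose that $Q=\operatorname{cone}B+\operatorname{icr}K$ is convex. Then $Q$ is a wedge, and a linear functional that is nonnegative on $Q$ is nonnegative on $B$ and on $K$.*

Here $\operatorname{aff}K-k=\operatorname{span}K$ for every $k\in K$. The definition therefore shows that $\operatorname{icr}K$ is stable under positive scaling and under addition of elements of $K$. So $Q$ is a wedge. It contains $b+tu$ and $k+tu$ for $b\in B$, $k\in K$, $u\in\operatorname{icr}K$ and $t>0$, and we let $t\to0^+$. The same description of the affine hull gives $\operatorname{icr}(C\times D)=\operatorname{icr}C\times\operatorname{icr}D$.

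**(P3)** *If $\bar y\in B$ minimizes some $\varphi\in C^{+i}$ over $B$, then $\bar y\in\operatorname{PMin}(B,C)$.*

Indeed, $\varphi$ is nonnegative on $\operatorname{cone}(B-\bar y+C)$, hence on its vector closure, while it is negative on $-C\setminus\{0\}$.

We quote the Hahn–Banach theorem in the following form: every real-valued sublinear function on a linear space dominates a linear functional. We also quote two facts about finite-dimensional spaces [14, Sections 6, 11 and 17].

**(F1)** A nonempty convex set $K$ has a relative interior point $k$, and $e+t(k-e)\in K$ whenever $e\in\operatorname{cl}K$ and $0<t\le1$. Thus $\operatorname{cl}K\subset\operatorname{vcl}K$.

**(F2)** The convex hull of a compact set is compact. If $K_1,K_2$ are disjoint nonempty convex sets, with $K_1$ compact and $K_2$ closed, then $\max_{K_1}f<\inf_{K_2}f$ for some linear functional $f$.

## 3 Separation of cones

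**Lemma 3.1.** *If $C$ is v-closed and $C^+$ is solid, then $C$ is a closed subset of a finite-dimensional subspace.*

*Proof.* Choose $\theta\in\operatorname{icr}C^+$. If $C$ contained linearly independent vectors $c_1,c_2,\dots$, there would be $h\in Y^*$ with $h(c_n)=-n\theta(c_n)-1$ for all $n$. By solidness, $\theta+th\in C^+$ for some $t>0$. But
$$(\theta+th)(c_n)=(1-tn)\theta(c_n)-t<0\qquad\text{for }n\ge1/t.$$
So $\operatorname{span}C$ is finite-dimensional, and $C$ is closed in it by (F1). ∎

**Proposition 3.1.** *Let $Q$ be a relatively solid wedge in a linear space $V$. Let $P\ne\{0\}$ be a closed pointed convex cone in a finite-dimensional subspace of $V$. If $\operatorname{vcl}Q\cap(-P)\subset\{0\}$, then some $\ell\in V^*$ is nonnegative on $Q$ and positive on $P\setminus\{0\}$.*

*Proof.* Fix $u\in\operatorname{icr}Q$ and a norm on the finite-dimensional space $E=\operatorname{span}(P\cup\{u\})$. The convex hull $B$ of the unit vectors of $P$ is compact, and $B\subset P\setminus\{0\}$ by pointedness. By (F1), the closed convex cone $N=\operatorname{cl}(Q\cap E)$ lies in $\operatorname{vcl}Q$, so it misses $-B$. By (F2), there is $f\in E^*$ with $\max_{-B}f<\inf_Nf$. The infimum is $0$ because $N$ is a cone. Hence $f\geq0$ on $Q\cap E$ and $f>0$ on $P\setminus\{0\}$.

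It remains to extend $f$. The wedge $U=E+Q$ contains $E$ and $Q$, and it contains $-Q$ by (P1). So $U$ is a subspace and $U=E-Q$. For $v\in U$ put
$$p(v)=\inf\{f(e)\mid e\in E,\ e-v\in Q\}.$$
The set on the right is nonempty. If $v=e'+q$ with $e'\in E$ and $q\in Q$, then each admissible $e$ satisfies $e-e'\in Q\cap E$, whence $f(e)\ge f(e')$. Thus $p$ is finite, and it is sublinear because $Q$ is a wedge.

Take a linear functional $\ell\le p$ on $U$. For $q\in Q$ we have $\ell(-q)\le p(-q)\le f(0)=0$. For $e\in E$ we have $\ell(e)\le p(e)\le f(e+tu)$ for all $t>0$. Hence $\ell\le f$ on $E$, and so $\ell=f$ on $E$ by linearity. Any linear extension of $\ell$ to $V$ has the required properties. ∎

**Remark 3.1.** No novelty is claimed for these two tools. Cones with solid algebraic dual are studied in [9], and Proposition 3.1 is a cone separation theorem of the kind found in [5, 9, 10]. The extension step is the classical extension theorem of M. Riesz [15], with a standard proof. We have included the proofs so that none of the work is left to a citation.

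## 4 Scalarization

Consider the problem
$$\text{(UVP)}\qquad \operatorname{Min}F(x)\quad\text{s.t. }x\in A.$$

**Definition 4.1.** A pair $(\bar x,\bar y)$ is a *Benson proper efficient element* of (UVP) if $\bar x\in A$ and $\bar y\in F(\bar x)\cap\operatorname{PMin}(F(A),C)$.

**Theorem 4.1.** *Let $C$ be v-closed and $C^+$ be solid. Let $\bar x\in A$ and $\bar y\in F(\bar x)$, and let $F-\bar y$ be relatively solid generalized $C$-subconvexlike on $A$. Then $(\bar x,\bar y)$ is a Benson proper efficient element of* (UVP) *if and only if $\bar y$ minimizes some $\varphi\in C^{+i}$ over $F(A)$.*

*Proof.* Sufficiency is (P3). For necessity, consider the wedge $Q=\operatorname{cone}(F(A)-\bar y)+\operatorname{icr}C$. Since $\bar y\in F(A)$, it lies in $\operatorname{cone}(F(A)-\bar y+C)$, so $\operatorname{vcl}Q\cap(-C)\subset\{0\}$. Lemma 3.1 and Proposition 3.1 give $\varphi\in C^{+i}$ nonnegative on $Q$. By (P2), $\varphi$ is nonnegative on $F(A)-\bar y$. ∎

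**Remark 4.1.** Theorem 4.1 and (P3) recover Theorems 4.1 and 4.2 and Corollary 4.1 of [8].

## 5 Lagrange multiplier rules

From here on, as in [8], $C$ and $D$ are relatively solid. Consider
$$\text{(CVP)}\qquad\operatorname{Min}F(x)\quad\text{s.t. }x\in S:=\{x\in A\mid G(x)\cap(-D)\ne\emptyset\}.$$
Let $L^+$ be the set of linear maps $T:Z\to Y$ with $T(D)\subset C$. Put $(F,G)(x)=F(x)\times G(x)$ and $L(x,T)=F(x)+T(G(x))$. A set in either argument of $L$ indicates the corresponding union. Each fixed $T\in L^+$ gives the problem
$$(\mathrm{UVP})_T\qquad\operatorname{Min}L(x,T)\quad\text{s.t. }x\in A.$$
Benson proper efficient elements of these problems are given by Definition 4.1, applied to $F$ on $S$ and to $L(\cdot,T)$ on $A$.

**Theorem 5.1.** *Let $C$ be v-closed and $C^+$ be solid. Suppose that*

*(i) $(\bar x,\bar y)$ is a Benson proper efficient element of* (CVP)*;*

*(ii) $(F-\bar y,G)$ is relatively solid generalized $C\times D$-subconvexlike on $A$;*

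*(iii) $G(x_0)\cap(-\operatorname{icr}D)\neq\emptyset$ for some $x_0\in A$;*

*(iv) $\operatorname{icr}D\subset\operatorname{icr}[\operatorname{cone}G(A)+\operatorname{icr}D]$.*

*Then there is $T\in L^+$ such that $0\in T(G(\bar x)\cap(-D))$ and $(\bar x,\bar y)$ is a Benson proper efficient element of $(\mathrm{UVP})_T$.*

*Proof.* By (ii) and (P2),
$$Q=\operatorname{cone}\big((F-\bar y,G)(A)\big)+(\operatorname{icr}C\times\operatorname{icr}D)$$
is a relatively solid wedge. Its projection to $Z$ is the wedge $W=\operatorname{cone}G(A)+\operatorname{icr}D$.

*Step 1: $-W\subset W$.* By (iii), there is $d\in\operatorname{icr}D$ with $-d\in G(A)$. Then $-d=2(-d)+d\in W$, and $d\in\operatorname{icr}W$ by (iv). Given $w\in W$, (P1) provides $s>0$ with $sd-w\in W$. Hence $-w=(sd-w)+s(-d)\in W$.

*Step 2: $\operatorname{vcl}Q$ contains no point $(-c,0)$ with $c\in C\setminus\{0\}$.* Put $M=\operatorname{cone}(F(S)-\bar y+C)$. We first check that
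$$(a,0)\in Q\ \Longrightarrow\ a\in M.\tag{5.1}$$
Write $(a,0)=\lambda(y-\bar y,z)+(c',d')$, where $\lambda\geq0$, $(y,z)\in(F,G)(x)$, $c'\in\operatorname{icr}C$ and $d'\in\operatorname{icr}D$. Since $d'\ne0$, we have $\lambda>0$ and $z=-d'/\lambda\in-D$. So $x\in S$ and $a=\lambda(y-\bar y+c'/\lambda)\in M$.

Now let $c\in C$, and suppose that $(-c,0)+t_n(v,w)\in Q$ with $t_n\to0^+$. Then $w\in W$, so by Step 1 there is $v'\in Y$ with $(v',-w)\in Q$. Adding $t_n(v',-w)$ gives
$$(-c+t_n(v+v'),\,0)\in Q\qquad\text{for all }n.$$
By (5.1), $-c\in\operatorname{vcl}M$. Condition (i) now yields $c=0$.

*Step 3: the multiplier.* By Lemma 3.1 and Step 2, Proposition 3.1 applies to $Q$ and $P=C\times\{0\}$. Write the resulting functional as $\ell(y,z)=\varphi(y)+\psi(z)$. Then $\varphi\in C^{+i}$, and (P2) gives $\psi\in D^+$ and
$$\varphi(y)+\psi(z)\ge\varphi(\bar y)\qquad\text{for all }(y,z)\in(F,G)(A).\tag{5.2}$$
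Take $\bar z\in G(\bar x)\cap(-D)$. Then $\psi(\bar z)\le0$, so (5.2) at $(\bar y,\bar z)$ forces $\psi(\bar z)=0$.

Choose $c_0\in C$ with $\varphi(c_0)=1$ and put $T(z)=\psi(z)c_0$. Then $T\in L^+$ and $T(\bar z)=0$, so $\bar y\in L(\bar x,T)$. Since $\varphi\circ T=\psi$, inequality (5.2) says that $\bar y$ minimizes $\varphi$ over $L(A,T)$. The conclusion follows from (P3). ∎

**Remark 5.1.** Theorem 5.1 contains [8, Theorem 5.1], which assumes in addition that $F-\bar y$ is relatively solid generalized $C$-subconvexlike on $S$. That hypothesis served the preliminary scalarization, which is absent here. Conditions (iii) and (iv) enter only in Step 1, so they may be replaced by the requirement that $W$ be a linear subspace. The rank-one operator in Step 3 is the usual one, also used in [8].

The converse needs no convexity of the maps.

**Theorem 5.2.** *Let $\bar x\in S$, $T\in L^+$ and $\bar y\in F(\bar x)\cap\operatorname{PMin}(L(A,T),C)$. Then $(\bar x,\bar y)$ is a Benson proper efficient element of* (CVP).

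*Proof.* For $x\in S$, $y\in F(x)$ and $z\in G(x)\cap(-D)$, we have $y=(y+T(z))+T(-z)$. Therefore
$$F(S)\subset L(A,T)+C\qquad\text{for every }T\in L^+.\tag{5.3}$$
Hence $F(S)-\bar y+C\subset L(A,T)-\bar y+C$, and Definition 2.2 gives the result. ∎

## 6 Benson proper saddle points

**Definition 6.1.** [8] A pair $(\bar x,\bar T)\in A\times L^+$ is a *Benson proper saddle point* of $L$ if
$$L(\bar x,\bar T)\cap\operatorname{PMin}(L(A,\bar T),C)\cap\operatorname{PMax}(L(\bar x,L^+),C)\ne\emptyset.\tag{6.1}$$

**Theorem 6.1.** *Let $D$ be v-closed. A pair $(\bar x,\bar T)\in A\times L^+$ is a Benson proper saddle point if and only if there are $\bar y\in F(\bar x)$ and $\bar z\in G(\bar x)$ with*
$$\bar y\in\operatorname{PMin}(L(A,\bar T),C),\quad G(\bar x)\subset-D,\quad\bar T(\bar z)=0,\quad\bar y\in\operatorname{PMax}(F(\bar x),C).$$

*Proof.* Since $0\in L^+$, we have $F(\bar x)\subset L(\bar x,L^+)$. If $G(\bar x)\subset-D$, it follows that
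$$L(\bar x,L^+)-C=F(\bar x)-C.\tag{6.2}$$
The four conditions thus place $\bar y$ in the intersection (6.1), which proves sufficiency.

For necessity, fix $c\in C\setminus\{0\}$. For each $z\notin-D$, Proposition 3.1 with $Q=D$ and $P=\mathbb R_+z$ gives $\psi\in D^+$ with $\psi(z)>0$. So $T_z=\psi(\cdot)c$ belongs to $L^+$, and $T_z(z)\in C\setminus\{0\}$.

Let $b=\bar y+\bar T(\bar z)$ lie in the intersection (6.1), with $\bar y\in F(\bar x)$ and $\bar z\in G(\bar x)$. Proper maximality of $b$ implies
$$T(z)-\bar T(\bar z)\notin C\setminus\{0\}\qquad\text{for all }T\in L^+,\ z\in G(\bar x).\tag{6.3}$$
If $\bar z\notin-D$, then $T=\bar T+T_{\bar z}$ and $z=\bar z$ violate (6.3). So $-\bar T(\bar z)\in C$, and (6.3) with $T=0$ gives $\bar T(\bar z)=0$. Hence $b=\bar y$. Any $z\in G(\bar x)\setminus(-D)$ would now violate (6.3) with $T=T_z$, so $G(\bar x)\subset-D$. Finally, (6.2) gives $\bar y\in\operatorname{PMax}(F(\bar x),C)$. ∎

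**Corollary 6.1.** *Let $D$ be v-closed.*

*(a) If $(\bar x,\bar T)$ is a Benson proper saddle point, then $(\bar x,\bar y)$ is a Benson proper efficient element of* (CVP) *for some $\bar y$.*

*(b) Suppose that the hypotheses of Theorem 5.1 hold, $G(\bar x)\subset-D$ and $\bar y\in\operatorname{PMax}(F(\bar x),C)$. Then the operator $T$ of that theorem makes $(\bar x,T)$ a Benson proper saddle point.*

*Proof.* Combine Theorem 6.1 with Theorem 5.2 for (a), and with Theorem 5.1 for (b). ∎

**Remark 6.1.** These statements are Theorems 6.1–6.3 of [8]. The operators $T_z$ also appear there. The scalarization over $L^+$ used in [8] is replaced by (6.3).

## 7 Duality

The dual problem (VD) of [8] is to maximize over the set
$$\Omega=\bigcup_{T\in L^+}\operatorname{PMin}(L(A,T),C).$$

**Definition 7.1.** [8] A point $\bar y\in\Omega$ is an *efficient point* of (VD) if $(\Omega-\bar y)\cap C=\{0\}$.

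**Theorem 7.1.** *Let $C$ be v-closed and $C^+$ be solid. Let $\bar x\in S$ and $\bar y\in F(\bar x)$, and assume (ii)–(iv) of Theorem 5.1. Then $(\bar x,\bar y)$ is a Benson proper efficient element of* (CVP) *if and only if $\bar y$ is an efficient point of* (VD).

*Proof.* Sufficiency follows from Theorem 5.2. For necessity, Theorem 5.1 gives $\bar y\in\Omega$. Suppose that $T\in L^+$, $y\in\operatorname{PMin}(L(A,T),C)$ and $y-\bar y\in C$. By (5.3),
$$\bar y-y\in(L(A,T)-y+C)\cap(-C),$$
so $y=\bar y$. ∎

**Remark 7.1.** In [8, Theorem 7.3], the convexity hypotheses are placed on $F$ and $(F,G)$, without subtracting $\bar y$. The following example shows that the statement fails in that form.

**Example 7.1.** Take $X=Y=Z=\mathbb R$, $C=D=\mathbb R_+$, $A=\{0,1\}$, $F(x)=\{1-x\}$ and $G(x)=\{2x-1\}$. Then $S=\{0\}$, and $(0,1)$ is a Benson proper efficient element. The sets
$$\operatorname{cone}F(S)+\operatorname{icr}C=(0,\infty),$$
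$$\operatorname{cone}\big((F,G)(A)\big)+\operatorname{icr}(C\times D)=\{(y,z)\mid y>0,\ y+z>0\}$$
are open and convex. Condition (iii) of Theorem 5.1 holds at $x_0=0$, and (iv) holds because $W=\mathbb R$. However,
$$\Omega=\{\min(1-t,t)\mid t\ge0\}=(-\infty,1/2],$$
so the primal value $1$ is not an efficient point of (VD).

## 8 Conclusions

The multiplier rule of Liang and Wan follows from one cone separation in $Y\times Z$. The proof needs no preliminary scalarization, no transfer of relative solidness under linear maps and no theorem of the alternative. It also dispenses with their convexity hypothesis on $F-\bar y$ over the feasible set. The same separation result gives their scalarization and saddle point theorems, and it gives strong duality once the convexity hypothesis is placed on $(F-\bar y,G)$.

## References

[1] Benson H.P., An improved definition of proper efficiency for vector maximization with respect to cones, J. Math. Anal. Appl., 1979, 71, 232–241.

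[2] Li Z.F., Benson proper efficiency in the vector optimization of set-valued maps, J. Optim. Theory Appl., 1998, 98, 623–649.

[3] Sach P.H., New generalized convexity notion for set-valued maps and application to vector optimization, J. Optim. Theory Appl., 2005, 125, 157–179.

[4] Adán M., Novo V., Weak efficiency in vector optimization using a closure of algebraic type under cone-convexlikeness, Eur. J. Oper. Res., 2003, 149, 641–653.

[5] Adán M., Novo V., Proper efficiency in vector optimization on real linear spaces, J. Optim. Theory Appl., 2004, 121, 515–540.

[6] Hernández E., Jiménez B., Novo V., Weak and proper efficiency in set-valued optimization on real linear spaces, J. Convex Anal., 2007, 14, 275–296.

[7] Zhou Z.A., Yang X.M., Peng J.W., Optimality conditions of set-valued optimization problem involving relative algebraic interior in ordered linear spaces, Optimization, 2014, 63, 433–446.

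[8] Liang H., Wan Z., Characterizations of Benson proper efficiency of set-valued optimization in real linear spaces, Open Math., 2019, 17, 1168–1182.

[9] Novo V., Zălinescu C., On relatively solid convex cones in real linear spaces, J. Optim. Theory Appl., 2021, 188, 277–290.

[10] Khazayel B., Farajzadeh A., Günther C., Tammer C., On the intrinsic core of convex cones in real linear spaces, SIAM J. Optim., 2021, 31, 1276–1298.

[11] Günther C., Khazayel B., Tammer C., Nonlinear cone separation theorems in real topological linear spaces, arXiv:2212.06293.

[12] Giannessi F., Theorems of the alternative and optimality conditions, J. Optim. Theory Appl., 1984, 42, 331–365.

[13] Pellegrini L., On generalized constrained optimization and separation theorems, Taiwanese J. Math., 2011, 15, 659–671.

[14] Rockafellar R.T., Convex Analysis, 1970, Princeton University Press, Princeton.

[15] Riesz M., Sur le problème des moments. III, Ark. Mat. Astron. Fys., 1923, 17, no. 16.
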